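# A Near-Optimal Algorithm for Inference in Hidden Variable-Length Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden semi-Markov model, the next latent state depends on one kind of long history: the current run. Hidden variable-length Markov models allow an arbitrary tree of $n$ histories. We determine the order of moments these models require and nearly determine the computational cost of inference in them.

If moments are known to precision $\delta$, with $\log^8 n\le\log(1/\delta)\le n$, the order needed to determine the latent chain is $\Theta(\log^2 n/\log\log(1/\delta))$. For fixed alphabets, we give an inference algorithm with running time $(n/\sigma)^{O(\log^2 n)}$, assuming only that the emission matrix has smallest singular value at least $\sigma$. If learning parity with noise is subexponentially hard, every algorithm needs time $(1/\sigma)^{\Omega(\log^2 n/\log\log n)}$, although polynomially many samples suffice. For $\sigma=1/n$, the logarithm of the optimal running time is therefore $\log^3 n$, up to a factor $O(\log\log n)$.

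## 1 Introduction

Spectral methods estimate the probability of an observation sequence from low-order moments of the training data. For hidden Markov models (HMMs) satisfying rank conditions, third-order moments are enough [1]. Melnyk and Banerjee [2] extended the approach to hidden semi-Markov models (HSMMs), using non-consecutive observations whose number is logarithmic in the longest state duration. They asked whether similar methods exist for more general dynamic models.

The latent chain of an HSMM has a long memory, but only along a few histories. The general model with this property is the variable-length Markov chain, in which the remembered histories form a tree [3, 4]. Observing such a chain through an emission matrix gives a *hidden variable-length Markov model* (HVMM). This raises two questions. Do moments of logarithmic order still suffice, and is inference still efficient?

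Without emission noise, Ron, Singer and Tishby [5] learn these chains in polynomial time. Angluin and Csűrös [6] adapted that algorithm to a known noisy channel, at the cost of superpolynomial factors. Later work recovered the tree under small noise [7] and proved consistency of penalized likelihood [8]. The difficulty is that a remembered history can have length $n$, and inverting the channel on all of it is exponentially expensive. Population recovery lowers the cost at constant noise to roughly $\exp(n^{1/3})$ for arbitrary distributions [9]. It does much better for distributions of small support [10, 11], but our chains can have exponentially large support.

On the negative side, general HMMs can encode parity with noise [12, 13]. Those constructions keep a running parity in a state that is never emitted. In an HVMM the state is a function of recent latent symbols, and each of these symbols is emitted through an invertible channel, so the constructions do not apply.

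This work makes two main technical contributions:

- We represent the probability of any long latent word by moments of low order, using a recursion over lengths. A linear program then evaluates the representation without knowing the tree. No condition on transition probabilities, mixing or Hankel singular values is needed.
- We construct a chain that carries a bit from past to future while concealing it from moments of nearly the same order. This gives a matching lower bound on the order and a nearly matching computational lower bound.

Some remarks on scope are in order. The bounds on moment order are unconditional, while the bound on running time rests on a cryptographic assumption. The two time bounds nearly match when $\sigma$ is inverse polynomial in $n$. For constant $\sigma$ they exclude polynomial time, but their exponents differ by about a factor $\log n$. The lower bounds concern general trees and are not claimed for HSMMs.

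Section 2 introduces notation and Section 3 states the problem and results. Section 4 presents the algorithm, Section 5 proves the lower bounds, and Section 6 concludes. The main construction is in the Appendix.

## 2 Notation and Preliminaries

Logarithms are to base two. The latent and observed alphabets have fixed sizes $n_x,n_o\ge2$, on which constants may depend.

**Moments and Tests** For a word $w$ placed at specified consecutive times, $1_w$ is the indicator that the latent chain spells $w$ there, and $p(w)=\mathbb E1_w$. A *pattern* of order $m$ is the indicator that $m$ specified times hold specified latent symbols. Its expectation is a *moment* of order $m$.

A *test* is a linear combination of patterns. Its order is the largest order used, and its *weight* is the sum of the absolute coefficients. Weight is submultiplicative and bounds the absolute value of the test.

**Signed Measures** In the lower bounds, a signed measure on binary strings is written as a multilinear polynomial, with each monomial listing the positions that hold a one. Thus the polynomial $1$ is the all-zero string. A product of polynomials on disjoint positions is a product measure.

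We write $F(1)$ for the total mass, $\|F\|$ for the sum of absolute coefficients, and $F^\pm$ for the positive and negative parts. We also put $|F|=F^++F^-$.

Let $\|F\|_\sigma$ be the $\ell_1$ norm of $F$ after every bit is flipped independently with probability $(1-\sigma)/2$. This channel has smallest singular value $\sigma$. We have $\|F\|_\sigma\le\|F\|$, and $\|FF'\|_\sigma=\|F\|_\sigma\|F'\|_\sigma$ on disjoint positions.

**Hypothesis Selection** We use the Scheffé tournament [14]. Suppose that $N$ distributions can be efficiently sampled and evaluated, and that one is within total variation distance $\epsilon$ of a target. With probability $0.9$, the tournament selects one within $O(\epsilon)$. It uses $O(\epsilon^{-2}\log N)$ target samples and time polynomial in $N$ and $1/\epsilon$.

## 3 Problem Formulation

Let $\mathcal T$ be a nonempty set of at most $n$ latent words that is closed under taking suffixes. Its words have length less than $n$. The *context* of a history $x_1\cdots x_{t-1}$ is its shortest suffix outside $\mathcal T$. If the entire history lies in $\mathcal T$, its context is the history itself. There are $O(n)$ contexts, each of length at most $n$.

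A *chain of size $n$* is a process in which $p(x_t\mid x_1,\ldots,x_{t-1})$ is a function of the context. An HVMM adds conditionally independent observations $o_t\sim O(\cdot\mid x_t)$. For example, an HSMM with durations at most $n_d$ and no self-transitions is an HVMM with $\mathcal T=\{a^j:j\le n_d\}$, where $a$ ranges over the latent symbols.

**Assumption**

*A1.* The matrix $O$ has full column rank and smallest singular value at least $\sigma$.

The *inference problem* is as follows. We are given $n,\sigma,\epsilon$ and independent observation sequences of length $T$. The tree, the transition probabilities and $O$ are unknown. We must output a circuit $\hat p$ such that, with probability at least $2/3$,

$$\sum_{o_1,\ldots,o_T}|\hat p(o_1,\ldots,o_T)-p(o_1,\ldots,o_T)|\le\epsilon .$$

Rounding the parameters gives an $\epsilon$-net of size $\exp(O(n\log(T/\epsilon)))$. Hypothesis selection therefore solves the problem with polynomially many samples, and the issue is computation.

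### 3.1 Separating Words

Call a word *open* if it is a prefix of a word in $\mathcal T$, and *separating* otherwise. Because $\mathcal T$ is suffix-closed, every contiguous subword of an open word is open. There are at most $n$ open words of each length, and at most $n^2$ in total.

If $u$ is separating, then

$$x_{<s}\ \text{ and }\ x_{>e}\ \text{ are independent given }\ x_s\cdots x_e=u. \tag{1}$$

Indeed, for $t>e$ the word $x_s\cdots x_{t-1}$ lies outside $\mathcal T$, so the factor $p(x_t\mid x_{<t})$ does not involve $x_{<s}$. The closure property, the counts and (1) are all preserved by time reversal.

### 3.2 Summary of Results

**Theorem 1.** *Under A1, the inference problem can be solved in time $(n/\sigma)^{O(\log^2n)}(T/\epsilon)^{O(1)}$.*

In *learning parity with noise* (LPN), one must recover $\omega\in\mathbb F_2^K$ from uniform vectors $\xi$ with labels $\langle\omega,\xi\rangle$, each label being flipped with probability $1/4$. The subexponential LPN assumption says that, for some $\gamma\in(0,1)$ and all large $K$, no randomized circuit of size $2^{K^\gamma}$ succeeds with probability $1/2$ for every $\omega$. For comparison, the algorithm of [15] takes time $2^{O(K/\log K)}$.

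**Theorem 2.** *Assume subexponential LPN, and let $1/n\le\sigma\le1/2$. Every algorithm for the inference problem under A1 needs time $(1/\sigma)^{\Omega(\log^2n/\log\log n)}$. This holds even for binary alphabets, known $O$, $T\le n$ and $\epsilon=1/100$.*

Let $m^*(n,\delta)$ be the least $m$ with the following property. If all moments of order at most $m$ of two stationary chains of size $n$ agree within $\delta$, then their laws on $n+1$ consecutive symbols are within total variation distance $1/2$.

**Theorem 3.** *Uniformly for $\log^8n\le\log(1/\delta)\le n$,*

$$m^*(n,\delta)=\Theta\!\left(\frac{\log^2n}{\log\log(1/\delta)}\right).$$

Thus logarithmic order extends from runs to all trees when the moments have polynomially many correct bits. With polylogarithmically many correct bits, which is what quasi-polynomially many samples provide, the required order is $\Theta(\log^2n/\log\log n)$.

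## 4 Algorithm for Inference in HVMM

We first show that long words can be replaced by low-order tests. We then estimate word probabilities without knowing these tests, and assemble the estimates into a model.

### 4.1 Observable Representation

The following interpolation argument is the partial identification method of Wigderson and Yehudayoff [10].

**Lemma 4.** *Let $S$ be a set of $N$ words of equal length, and let $w\in S$. Some test of order at most $\log N$ and weight at most $N^{\log N}$ agrees with $1_w$ on $S$.*

**Proof** For $N=1$, use the constant $1$. Otherwise, let $w^*$ have a most frequent symbol of $S$ at every position.

If $w\ne w^*$, choose $i$ with $w_i\ne w_i^*$. At most $N/2$ words of $S$ have $w_i$ at position $i$. Multiply the inductive test for this subset by $1[x_i=w_i]$. The result has order at most $\log N$ and weight at most $N^{\log N-1}$.

If $w=w^*$, subtract the tests of all the other words from $1$. ∎

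Fix an integer $B\ge2$ and put

$$J=\lceil\log_B(n+1)\rceil,\qquad d=1+J\lfloor\log n\rfloor,\qquad \Lambda=3n_xn^{2+\log n},\qquad \Gamma=\Lambda^{BJ}. \tag{2}$$

**Lemma 5.** *Let $w$ have length at most $n+1$ and start at time $t+1$. There is a test $\psi_w$ on the positions of $w$, of order at most $d$ and weight at most $\Gamma$, such that*

$$\mathbb E[\psi_w\mid x_{\le t}]=\mathbb E[1_w\mid x_{\le t}].$$

*The same statement holds with time reversed.*

**Proof** For words of length at most one, take $\psi_w=1_w$. We pass from length $B^j$ to length $B^{j+1}$ through the lengths $bB^j$, for $b=2,\ldots,B$.

Write $w=w'w''$, where $|w'|=(b-1)B^j$ and $1\le|w''|\le B^j$. By Lemma 4, some test $\phi$ of order at most $\log n$ and weight at most $n^{\log n}$ agrees with $1_{w'}$ on all open words of length $|w'|$. If $w'$ is separating, take $\phi=0$.

Let $\mathcal U$ consist of the separating words that start at $t+1$, have length at most $|w'|$, and have only open proper prefixes. Then $|\mathcal U|\le n_xn^2$, and these words are mutually exclusive.

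The function $f=(1_{w'}-\phi)1_{w''}$ vanishes unless a word of $\mathcal U$ occurs. By (1),

$$\mathbb E[f\mid x_{\le t}]=\sum_{u\in\mathcal U}c_u\,\mathbb E[1_u\mid x_{\le t}],\qquad c_u=\mathbb E[f\mid u].$$

Here $|c_u|\le1+n^{\log n}$, and we put $c_u=0$ if $p(u)=0$. By the tower property, the required test is

$$\psi_w=\phi\,\psi_{w''}+\sum_{u\in\mathcal U}c_u\psi_u .$$

Each step multiplies the weight bound by at most $\Lambda$, and there are fewer than $BJ$ steps. Since $|w''|\le B^j$ for every $b$, the order bound increases by $\lfloor\log n\rfloor$ only once for each $j$. The proof uses only the time-symmetric facts of Section 3.1. ∎

### 4.2 Estimation of Word Probabilities

Suppose that we know, within $\delta$, all moments of order at most $2d+1$ inside windows of length $n+1$. Extend these estimates linearly to tests, and denote the result by $\hat{\mathbb E}$.

Fix a placed word $w$ of length $L\le n+1$, and number its positions $1,\ldots,L$. Put $\phi_0=1$. We look for tests $\phi_t$ on positions $1,\ldots,t$, of order at most $d$ and weight at most $\Gamma$, satisfying

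$$\left|\hat{\mathbb E}\big[(\phi_{t-1}1[x_t=w_t]-\phi_t)\,\pi\big]\right|\le2\Gamma\delta. \tag{3}$$

This constraint is imposed for every $t\le L$ and every pattern $\pi$ of order at most $d$ on positions $t+1,\ldots,L$, including $\pi=1$. It defines a linear program with $n^{O(d)}$ variables and constraints. We set $\hat p(w)=\hat{\mathbb E}\phi_L$.

**Lemma 6.** *The program is feasible, and every solution satisfies $|\hat p(w)-p(w)|\le\zeta$, where $\zeta=5(n+1)\Gamma^2\delta$.*

**Proof** Take $\phi_t$ to be the time-reversed test of Lemma 5 for $w_1\cdots w_t$. The true expectation in (3) is then zero, which proves feasibility.

For an arbitrary solution, the true expectation in (3) has absolute value at most $4\Gamma\delta$. Combine these bounds using the coefficients of the forward test for $w_{>t}$. This gives

$$\left|\mathbb E[\phi_{t-1}1_{w_{\ge t}}]-\mathbb E[\phi_t1_{w_{>t}}]\right|\le4\Gamma^2\delta .$$

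Summing over $t$ gives $|p(w)-\mathbb E\phi_L|\le4L\Gamma^2\delta$. Finally, $|\hat{\mathbb E}\phi_L-\mathbb E\phi_L|\le\Gamma\delta$. ∎

We turn these estimates into a chain by growing trees of frequent words, as in [5]. Assume that $\zeta$ is small. Let $\mathcal H_t$ contain the words of length at most $n$ that end at time $t-1$ and all of whose suffixes satisfy $\hat p\ge\sqrt\zeta$.

This set has $O(n/\sqrt\zeta)$ elements and is found by extending words to the left. Given a history, take its longest suffix $c\in\mathcal H_t$, and draw the next symbol $a$ with probability proportional to $\max(\hat p(ca),0)$.

**Lemma 7.** *On $T$ symbols, the resulting process is within total variation distance $O(Tn\sqrt\zeta)$ of the latent chain.*

**Proof** At time $t$, true contexts of probability below $2\sqrt\zeta$ have total probability $O(n\sqrt\zeta)$. Every other true context belongs to $\mathcal H_t$.

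In the latter case $c$ extends the true context, so $p(\cdot\mid c)$ is the correct transition law. Since $p(c)\ge\sqrt\zeta/2$, its estimate has error $O(\sqrt\zeta)$. Couple the two processes step by step and sum over $t$. ∎

### 4.3 The Complete Algorithm

> **Algorithm 1: Inference in HVMM**
>
> **Learning phase.** For each emission matrix $\tilde O$ on a grid of mesh $\beta$ with smallest singular value at least $\sigma/2$:
>
> 1. Estimate each required moment $\mathbb E\prod_i1[x_{t_i}=a_i]$ by the empirical mean of $\prod_i\tilde O^\dagger_{a_i,o_{t_i}}$.
> 2. Build the sets $\mathcal H_t$ and the transition laws using (3). Discard $\tilde O$ if the construction fails or a set exceeds its size bound.
>
> Select one of the resulting models by a Scheffé tournament on fresh sequences.
>
> **Inference phase.** Run the forward algorithm in the selected model.

**Proof of Theorem 1** Take $B=2$. Then $m=2d+1=O(\log^2n)$ and $\Gamma=2^{O(\log^3n)}$. Choose $\delta$ so that $\zeta=(c\epsilon/Tn)^2$, and put $\beta=c\delta\sigma/m$, for a small constant $c$.

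Consider a grid point within $\beta$ of $O$. The entries of its pseudoinverse $\tilde O^\dagger$ have absolute value at most $2/\sigma$, and the entries of $\tilde O^\dagger O-I$ are $O(\beta/\sigma)$. Each moment estimate therefore has bias at most $\delta/2$. By Hoeffding's inequality, $O((2/\sigma)^{2m}\delta^{-2}m\log(nT))$ sequences make all the estimates $\delta$-accurate with probability $0.9$.

Lemmas 6 and 7 show that this candidate has error $O(c\epsilon+T\beta)=O(c\epsilon)$. The tournament loses only a constant factor.

For the forward algorithm, take as the state the longest suffix of the history that is an initial segment of a placed word in some later $\mathcal H_t$. This state updates deterministically and determines the next transition law. It takes $\mathrm{poly}(n,T,1/\epsilon)$ values, so every candidate can be sampled and evaluated efficiently.

The grid has $\beta^{-O(1)}$ points and each linear program has size $n^{O(m)}$. This gives the stated running time. ∎

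## 5 Lower Bounds

Both lower bounds come from one construction. Through the channel, a single randomly placed one can be made to look like the all-zero string by adding a very small signed correction. The correction can also be generated with little memory.

### 5.1 A Correction with Short Memory

We partition the positions into intervals called *cells*. Each cell has a set of permitted nonzero strings, called *events*. Every monomial below is a left-to-right sequence of events in distinct cells.

**Theorem 8.** *Let $K,r,J$ be positive integers, with $K$ larger than an absolute constant. There are polynomials $E$ and $G$, using $K^{O(J)}2^{O(r)}$ positions and events, with the following properties. The distribution $E$ places a single one uniformly in a collection of cells of equal length, and:*

*G1. $\|G\|\le K^{-6}$ and $G(1)=0$. For every $\sigma\le1/2$,*

$$\|E-1-G\|_\sigma\le\eta:=K^{11J}(\sigma^{rJ}+2^{-K}).$$

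*G2. Certain triples of events outside the cells of $E$ are designated as anchors. Every monomial of $G$ is a nonempty sequence of anchors, with at most two further events between successive anchors.*

*G3. For every anchor $\alpha$, the terms of $G$ in which $\alpha$ occurs consecutively sum to $H_\alpha\,\alpha\,\rho_\alpha$. Here $H_\alpha$ lies to the left of $\alpha$, while $\rho_\alpha$ lies to its right and has nonnegative coefficients.*

The proof is in Appendix A.

Say that a distribution on $\{0,1\}^M$ has *width* $w$ if, for each $t$, there are at most $w$ designated strings with two properties. Every possible prefix of length $t$ ends in a designated string. All possible prefixes of length $t$ that end in the same designated string have the same next-bit law.

By G2, any seven consecutive events in a monomial of $G$ contain an anchor. Since $\rho_\alpha\ge0$, property G3 also holds for $G^+$ and $G^-$, with the same $\rho_\alpha$. Consequently, in any mixture of $1,E,G^+,G^-$, the law of the remaining bits is determined by the last seven completed events and the bits read in the current cell. If fewer than seven events are complete, we designate the whole prefix. Every such mixture thus has width $K^{O(J)}2^{O(r)}$.

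**Lemma 9.** *Given a distribution on $\{0,1\}^M$ of width $w$, one can insert deterministic bits, depending only on $M$, to form an epoch of length $O(M\log M)$. A sequence of independent epochs is a chain of size $(Mw)^{O(1)}$. It may be started at the beginning of an epoch, or made stationary by a uniform shift.*

The proof is in Appendix B.

### 5.2 The Order of Moments

**Proof of Theorem 3** Put $b=\log(1/\delta)$.

For the upper bound, take $B=\lceil\sqrt b\rceil$ in (2). Then

$$2d+1=O(\log^2n/\log b),\qquad \log\Gamma=O(\sqrt b\,\log^3n)=o(b).$$

Apply Section 4.2, with $T=n+1$, to the moments of one of the two chains. These moments are $\delta$-accurate for both chains, so the output is within $o(1)$ of both.

For the lower bound, fix a small constant $c$ and put

$$K=4\lceil b\rceil,\qquad r=\lfloor c\log n\rfloor,\qquad J=\lfloor c\log n/\log K\rfloor.$$

Suppose first that $J\ge1$. The measures $E+G^-$ and $1+G^+$ have disjoint supports and the same mass, which is at least one. Normalize them and apply Lemma 9. For small $c$, this gives two stationary chains of size at most $n$, with epochs of length at most $n/2$. Their laws on $n+1$ consecutive symbols are mutually singular.

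Take $\sigma=2^{-K/(rJ)}\le1/2$, so that $\eta\le2n^{11c}2^{-K}$. The inverse of the one-bit channel has $\ell_1$ operator norm $1/\sigma$, and a pattern of order $k$ meets at most $k$ epochs. For $k\le rJ/2$, the moments of the two chains therefore differ by at most

$$k\sigma^{-k}\eta\le2k\,n^{11c}2^{-K/2}\le\delta .$$

Hence $m^*\ge\lfloor rJ/2\rfloor=\Omega(\log^2n/\log b)$.

If $J=0$, it suffices to prove $m^*=\Omega(\log n)$. Let $k=\lfloor\log n\rfloor$, and repeat a uniformly random $(k+1)$-bit word of prescribed parity. The two parities give stationary chains of size at most $n$. They have identical moments up to order $k$ and are mutually singular on $k+1$ symbols. ∎

### 5.3 Hardness of Inference

The correction $G$ conceals a bit received from the past. Its mirror image conceals a bit passed to the future. Using both lets us carry a running parity through the sequence.

**Proof of Theorem 2** Fix a small constant $c$. Replace $\sigma$ by $\max(\sigma,n^{-c})$, which preserves A1 and changes $\log(1/\sigma)$ by at most a constant factor. Use the binary channel of Section 2, and put

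$$K=\lceil(\log n)^{4/\gamma}\rceil,\qquad r=\lfloor c\log n\rfloor,\qquad J=\lfloor c\log n/\log K\rfloor.$$

For large $n$, Theorem 8 gives $\eta\le\sigma^{rJ/2}$.

**Passing a bit.** Let $\bar G$ be the mirror image of $G$, sharing the cells of $E$ and otherwise using new cells. Put $e=\|G\|$, $S_+=1$ and $S_-=E$. Given an incoming sign $a$, draw a block and an outgoing sign $b$ from

$$P(a,b)=\frac{1[a=b]\,S_a+\tfrac12G^a+\tfrac12\bar G^b}{1+e}.$$

This is a probability distribution, because each of $G^\pm,\bar G^\pm$ has mass $e/2$. Compare it with

$$P_0(a,b)=\frac{(1+ab)(1+E)+|G|+|\bar G|}{4(1+e)}.$$

Direct expansion gives

$$P(a,b)-P_0(a,b)=-\frac{a(E-1-G)+b(E-1-\bar G)}{4(1+e)}. \tag{4}$$

After the channel, the two joint laws of the block and $b$ therefore differ by at most $\eta$ in $\ell_1$.

Under $P_0$, with probability $1/(1+e)$ the sign is kept and the block has law $(1+E)/2$. Otherwise the outgoing sign is uniform and the block has law proportional to $|G|+|\bar G|$. Neither block law depends on the signs.

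**The model.** Given a secret $\omega$, start with $a_1=+1$. For $i=1,\ldots,K$:

1. Write a block drawn from $P(a_i,\cdot)$, and let $b_i$ be its outgoing sign.
2. Write a uniform bit $\xi_i$ a total of $R=2\lceil K/\sigma^2\rceil+1$ times.
3. Set $a_{i+1}=b_i(-1)^{\omega_i\xi_i}$.

Finally, flip the bit represented by $a_{K+1}$ with probability $1/4$, and write this label $R$ times.

We check that this distribution has width $K^{O(J)}2^{O(r)}$. The last three events of a block, or the whole block if it has fewer, reveal which of $1,E,G,\bar G$ produced it. The outgoing sign is determined in the first two cases and is uniform in the third. By G2 and G3, the sign of a term of $G$ is determined by its first anchor. In the fourth case, the outgoing sign is therefore determined by the last three events.

Those events and $\xi_i$ thus determine the law of the next block, or of the label, given the entire past. Once the next block has seven completed events, they contain an anchor of $G$ or a mirrored anchor of $\bar G$. The factorization in G3, applied to a mixture of $G^\pm$ or to $|\bar G|$, then determines the law of its remainder. A designated suffix consequently involves at most eleven events and two repeated bits.

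By Lemma 9, for small $c$ we obtain an HVMM of size at most $n$. A training sequence is one epoch, of length $T\le n$.

**Simulating training data.** Given an LPN example, draw the blocks from $P_0$ and use the example's vector as $\xi$. Use its label unless some block randomized the sign, in which case use a uniform label. Insert the deterministic bits and apply the channel. By (4), the result is within $K\eta$ of a true training sequence.

The block laws have polynomial width and do not depend on $\omega$. Their transition probabilities can therefore be stored in the circuit, with negligible rounding error.

**Recovering the secret.** Let $p_0$ be the law of an observed epoch whose label is replaced by $\langle\omega,\xi\rangle$. Let $\iota$ complement the $R$ label observations. Let $\mathcal A$ be the set of observed epochs in which majority decoding gives a vector and a label satisfying the parity. Then $\iota\mathcal A=\mathcal A^c$ and $p_0(\mathcal A)=1-o(1)$.

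All signs are kept with probability at least $1-K^{-5}$. Hence the true law is within $o(1)$ in $\ell_1$ of the measure $p^*$ defined by

$$p^*(y)=\tfrac34p_0(y),\qquad p^*(\iota y)=\tfrac14p_0(y)\qquad(y\in\mathcal A).$$

If $y\in\mathcal A$ and $\hat p(y)\le\hat p(\iota y)$, this pair contributes at least $p_0(y)/2$ to $\|\hat p-p^*\|_1$. A successful learner therefore has $\hat p(y)>\hat p(\iota y)$ with $p_0$-probability at least $0.97$.

Given $\xi$, simulate an epoch $y$ with label zero. Answer zero if $\hat p(y)>\hat p(\iota y)$, and one otherwise. For uniform $\xi$, this answer $f(\xi)$ equals $\langle\omega,\xi\rangle$ with probability at least $0.9$. If $e_i$ is the $i$th unit vector, then $f(\xi)+f(\xi+e_i)=\omega_i$ with probability at least $0.8$. Repetition recovers $\omega$.

Suppose the learner runs in time at most $\sigma^{-rJ/4}$. The total simulation error is then $o(1)$, and the reduction has size $2^{O(\log^3n)}<2^{K^\gamma}$. This contradicts the assumption. Since $rJ=\Omega(\log^2n/\log\log n)$, the theorem follows. ∎

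## 6 Conclusion

Inference from a few non-consecutive observations extends from semi-Markov chains to every variable-length Markov chain. The necessary order of moments is $\Theta(\log^2n/\log\log(1/\delta))$. For inverse-polynomially conditioned emissions, the resulting algorithm runs in time $\exp(O(\log^3n))$, and subexponential LPN allows its exponent to be improved by at most a factor $O(\log\log n)$. Closing this last factor, and finding the optimal running time at constant noise, remain open.

## Appendix

## A Construction of the Correction

We prove Theorem 8. The construction uses two known ideas: the dual form of Markov's polynomial inequality [16], and secret sharing as a source of distributions with equal low-order marginals [17].

Markov's inequality gives a small correction, but generating it requires memory. We store that memory in secret shares written into the string. Corrections from the preceding level then conceal the shares.

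### A.1 Cells and an Expansion

Put $L=K^9$ and $\ell=4K^2$, and choose $Q=2^q$ with $K^5\le Q<2K^5$. By the Gilbert–Varshamov bound, there is a binary $q\times\lambda$ matrix $A$, with $\lambda=O(r+q)$, whose nontrivial row combinations all have Hamming weight at least $r$. Put $W=3^{\lambda+1}K^{20}$.

We use two kinds of cells.

- A *pulse* $z$ places a single one uniformly in a cell of length $W$.
- A *code cell* consists of $W$ blocks of length $\lambda+1$. For $s\in\mathbb F_2^q$, the distribution $U[s]$ selects one block uniformly. It writes there a one, followed by a uniform solution of $Av=s$.

Let $\bar U$ be the average of the $U[s]$. Relative to uniform $v$, the density of the solutions of $Av=s$ is $1$ plus $Q-1$ signed characters, each involving at least $r$ bits. The channel damps each character by a factor of at most $\sigma^r$. Hence

$$\|U[s]-\bar U\|_\sigma\le Q\sigma^r. \tag{5}$$

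For a distribution $P$, let $\chi(P)$ be the chi-square divergence of its channel output from that of the all-zero string. This quantity is convex in $P$, and $1+\chi$ is multiplicative on disjoint positions.

For $\sigma\le1/2$, a single one has $1+\chi\le3$. Averaging over $W$ disjoint copies divides $\chi$ by $W$. Thus every pulse and every $U[s]$ has $\chi\le K^{-20}$.

**Lemma 10.** *There are $p_0=0,p_1,\ldots,p_K\in[0,1]$ and reals $c_k$, with $\sum_kc_k=0$ and $\sum_k|c_k|=2K^2$, such that the following holds. If the distributions $P_i$ use disjoint positions and $\sum_i\chi(P_i)\le1/4$, then*

$$\Big\|\sum_i(P_i-1)-\sum_kc_k\prod_i(1-p_k+p_kP_i)\Big\|_\sigma\le2K^22^{-K}.$$

**Proof** Let $p_k=(1-\cos(k\pi/K))/2$. Let $c_k$ be the derivative at zero of the $k$th Lagrange basis polynomial for these nodes. Then $\sum_kc_kf(p_k)=f'(0)$ whenever $\deg f\le K$, and $c_k$ has sign $(-1)^{k+1}$. Applying this identity to the Chebyshev polynomial $T_K(1-2p)$ gives $\sum_k|c_k|=2K^2$.

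The expression in the lemma equals

$$-\sum_{|S|>K}\Big(\sum_kc_kp_k^{|S|}\Big)\prod_{i\in S}(P_i-1).$$

Take densities relative to the channel output of the zero string. The products are orthogonal in $L^2$, with squared norms $\prod_{i\in S}\chi(P_i)$. These squared norms sum to at most $\sum_{j>K}4^{-j}\le4^{-K}$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 The Recursion

A *site* is an interval containing $L$ ordered pulses, with associated distribution $E=L^{-1}\sum_iz_i$. A correction on a site uses these pulses and additional private cells inserted into the interval. A *fresh copy* shares the site's pulses but has its own private cells.

We construct corrections of levels $j=0,\ldots,J$. Each satisfies G2, G3, $G(1)=0$, $\|G\|\le K^{-6}$ and $\|E-1-G\|_\sigma\le\eta_j$. At level zero, take $G=0$ and $\eta_0=2$. Suppose that level $j$ has been constructed.

**Step 1: Carrying a label.** A *carrier* consists of a code cell followed by two groups of $Q$ sites. Denote their distributions by $E_y$ and $E'_{y'}$, for $y,y'\in\mathbb F_2^q$. Define

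$$C[s]=\operatorname{avg}_{y,y'}U[s+y+y']E_yE'_{y'},\qquad C=\operatorname{avg}_sC[s].$$

The monomials of the $C[s]$ are the anchors of this carrier. Each has three events and determines $s$.

The average of $U[s+y+y']-\bar U$ over either $y$ or $y'$ vanishes. Therefore

$$C[s]-C=\operatorname{avg}_{y,y'}(U[s+y+y']-\bar U)(E_y-1)(E'_{y'}-1). \tag{6}$$

For each $(s,y,y')$, take fresh level-$j$ copies $G_1,G_2$ on $E_y$ and $G_3$ on $E'_{y'}$. Put

$$Z_{s,y,y'}=G_1G_3^+-G_2G_3^-.$$

Then $\|Z_{s,y,y'}\|\le K^{-12}$. Replacing $G_1,G_2$ by $E_y-1$, and then $G_3$ by $E'_{y'}-1$, changes this polynomial by at most $3\eta_j$ in $\|\cdot\|_\sigma$. Define

$$N[s]=\operatorname{avg}_{y,y'}(U[s+y+y']-\bar U)Z_{s,y,y'},\qquad \tilde C[s]=C[s]-N[s].$$

By (5) and (6),

$$\|N[s]\|\le2K^{-12},\qquad N[s](1)=0,\qquad \|\tilde C[s]-C\|_\sigma\le\theta:=3Q\sigma^r\eta_j. \tag{7}$$

Thus the error gains a factor $\sigma^r$, while the added mass is quadratic in the size of the preceding correction.

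**Step 2: Labelling a formula.** Consider a formula $\Pi$ built from pulses and carriers $C$, using left-to-right products and the operation $\Pi\mapsto1-p+p\Pi$ with $p\in[0,1]$. Require each carrier to occur at most once.

Fix a label $h$. All pairs $(h,\pm)$ used at a given carrier will be assigned distinct elements of $\mathbb F_2^q$. For a polynomial $R$ to the right of $\Pi$, define $\Pi\langle h\rangle R$ recursively:

$$\begin{aligned}
z\langle h\rangle R&=zR,\\
C\langle h\rangle R&=\tilde C[h,+]R^+-\tilde C[h,-]R^-,\\
(\Pi_1\Pi_2)\langle h\rangle R&=\Pi_1\langle h\rangle\big(\Pi_2\langle h\rangle R\big),\\
(1-p+p\Pi)\langle h\rangle R&=(1-p)R+p\,\Pi\langle h\rangle R.
\end{aligned}$$

Each carrier records the label and the sign of everything that follows it.

Suppose $\Pi$ has $\nu\le L\ell=4K^{11}$ carriers. Induction on the formula, using (7), shows that $\Pi\langle h\rangle R$ has the same mass as $R$, and that

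$$\begin{aligned}
\|\Pi\langle h\rangle R\|&\le(1+2K^{-12})^\nu\|R\|\le2\|R\|,\\
\|\Pi\langle h\rangle R-\Pi R\|_\sigma&\le\nu\theta(1+2K^{-12})^\nu\|R\|\le2\nu\theta\|R\|.
\end{aligned}\tag{8}$$

**Step 3: Inserting carriers.** A *row* consists of $\ell$ ordered carriers $C_1,\ldots,C_\ell$. For $a=(k,l)$, put

$$V_a=C_l\prod_{l'>l}(1-p_k+p_kC_{l'}).$$

Apply Lemma 10 to the carriers of the row. Expand each product according to its first carrier, and note that $C_l=V_{(0,l)}$.

The constant term in the resulting expression is $-\ell-\sum_kc_k(1-p_k)^\ell$, which is at most $-2K^2$. The coefficients of the $V_a$ have absolute sum at most $6K^2$, and the expression has mass zero. Dividing by the constant term gives numbers $v_a$ such that

$$\sum_av_a=1,\qquad\sum_a|v_a|\le3,\qquad\Big\|1-\sum_av_aV_a\Big\|_\sigma\le2^{-K}. \tag{9}$$

Every term of every $V_a$ uses at least one carrier.

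**Step 4: A small correction.** Insert a new row after each pulse $z_i$ of the site under construction, and denote its formulas by $V_a^{(i)}$. Put

$$\Pi_{a,k}=\prod_{i=1}^L\big(1-p_k+p_kz_iV_a^{(i)}\big).$$

By (9), $E-1$ is within $2^{-K}$ in $\|\cdot\|_\sigma$ of $L^{-1}\sum_av_a\sum_i(z_iV_a^{(i)}-1)$. Lemma 10 applies to each inner sum, because

$$\sum_i\chi(z_iV_a^{(i)})\le L\big((1+K^{-20})^{3\ell+1}-1\big)\le1/4.$$

Define

$$Y_0=\frac1L\sum_{a,k}v_ac_k\,\Pi_{a,k}\langle(a,k)\rangle1 .$$

This uses $2(K+1)^2\ell\le Q$ signed labels. Lemma 10 and (8) give

$$Y_0(1)=0,\qquad\|Y_0\|\le12K^{-7},\qquad\|E-1-Y_0\|_\sigma\le2\cdot2^{-K}+48K^4\theta. \tag{10}$$

**Step 5: Starting with an anchor.** The terms of $Y_0$ need not begin with an anchor. Left uncorrected, this delay would accumulate across the levels.

Insert $K$ new rows before $z_1$, numbered from right to left. Using row $t$, for $t=1,\ldots,K$, form

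$$\sum_av_a\,V_a\langle a\rangle Y_{t-1}=X_t+Y_t .$$

The split is defined as follows. The outermost operation in $V_a\langle a\rangle Y_{t-1}$ has the form $\tilde C[a,+]R^+-\tilde C[a,-]R^-$, where $\|R\|\le2\|Y_{t-1}\|$. Expand $\tilde C[s]=C[s]-N[s]$. The $C[s]$ terms go into $X_t$, and the $-N[s]$ terms go into $Y_t$.

Every term of $X_t$ begins with an anchor. Both $X_t$ and $Y_t$ have mass zero, and

$$\|X_t\|\le6\|Y_{t-1}\|,\qquad\|Y_t\|\le12K^{-12}\|Y_{t-1}\|\le\tfrac12\|Y_{t-1}\|.$$

The correction of level $j+1$ is $G=\sum_{t=1}^KX_t$. Its anchors are those of its own carriers and those of all the level-$j$ copies.

### A.3 Analysis of the Recursion

**Proof of Theorem 8** We verify the three properties and the size bound.

*Property G1.* We have $G(1)=0$ and $\|G\|\le12\|Y_0\|\le144K^{-7}\le K^{-6}$. By (8) and (9),

$$\|G+Y_K-Y_0\|_\sigma\le(2^{-K}+6\ell\theta)\sum_t\|Y_{t-1}\|\le2^{-K}+\theta .$$

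Also, $\|Y_K\|\le2^{-K}$. Together with (10), these bounds give an error of at most $4\cdot2^{-K}+49K^4\theta$. We may therefore take

$$\eta_{j+1}=K^{10}\sigma^r\eta_j+4\cdot2^{-K}.$$

It follows that $\eta_J\le K^{11J}(\sigma^{rJ}+2^{-K})$. The construction itself does not depend on $\sigma$.

*Property G2.* A monomial of $\tilde C[s]$ is either an anchor, or one code event followed by two monomials of level-$j$ corrections. A pulse $z_i$ of the current site is always followed by a monomial of some $\tilde C[s]$. By induction, at most two events lie between successive anchors, and every nonempty monomial ends in an anchor. Step 5 supplies the initial anchor.

*Property G3.* Fix an anchor $\alpha$. We first show that it occurs in at most one polynomial $\tilde C[s]$, and has the required factorization there.

Suppose $\alpha$ belongs to a carrier of the current level. It occurs in $C[s]$ for exactly one $s$. It cannot occur consecutively in any $N[s']$, because there the carrier's code event is followed by a private event of a lower-level correction.

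Otherwise, $\alpha$ belongs to a unique fresh copy $G_1$, $G_2$ or $G_3$ in a unique $Z_{s,y,y'}$. In the first two cases, its nonnegative right factor is multiplied by $G_3^+$ or $G_3^-$, respectively. In the third case, $G_3^+$ and $G_3^-$ have the same right factor by induction. This proves the claim.

Each $\tilde C[s]$ is introduced at most once, multiplied on the right by one nonnegative polynomial $R^\pm$. At that point the terms containing $\alpha$ have the form $H\alpha\rho$, with $\rho\ge0$.

Every later operation on these terms is a linear combination, a multiplication on the left, or the extraction of a positive or negative part. Each preserves this form with the same $\rho$, since $(H\alpha\rho)^\pm=H^\pm\alpha\rho$. This proves G3.

*Size.* A correction has $(L+K)\ell$ carriers. Each has one code cell, $2QL$ pulses and $3Q^3$ lower-level copies. Level $J$ therefore has $K^{O(J)}$ cells. Each cell has at most $W(\lambda+1)$ positions and $W2^\lambda$ events, and both quantities are $K^{O(1)}2^{O(r)}$. ∎

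## B From Blocks to Homogeneous Chains

**Proof of Lemma 9** Write the $t$th data bit $x_t$ in the frame

$$110\;b_10\;b_20\cdots b_k0\;x_t0,$$

where $b_1\cdots b_k$ is a fixed-length binary encoding of $t$. An epoch consists of these $M$ frames. The word $11$ occurs only at the start of a frame, so any complete frame determines the position within the epoch.

For a possible infinite history, consider the designated suffix of the data bits in its current epoch. Let $u$ be the part of the history that begins one complete frame before the frames containing this suffix. If the suffix is empty, begin one complete frame before the current frame.

The word $u$ determines both the position and the designated suffix, so it determines the next-symbol law. There are $O(wM\log M)$ such words, each of length $O(M\log M)$. Let $\mathcal T$ consist of all their suffixes.

A suffix of a possible history that lies outside $\mathcal T$ ends in the corresponding word $u$. It therefore determines the next-symbol law. This applies to both initializations in the lemma, since a finite history lying in $\mathcal T$ has its own transition law. ∎
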